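# The sharp rate of convergence of the Gibbs sampler for variance component models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unblocked Gibbs sampler for the balanced one-way variance component model with $K$ groups, $J\ge2$ observations per group and fixed proper conjugate priors. The data summaries are assumed bounded, with both estimated variance components bounded away from zero. We prove that as $K\to\infty$, uniformly in $J$, the geometric rate of convergence $\rho$ satisfies
$$1-\rho\sim1-\exp\Big\{-\tfrac32\big(b_1^2J^2/(\sigma_0^4K)\big)^{1/3}\Big\},$$
where $b_1$ and $\sigma_0^2$ are prior parameters. Thus $\rho$ passes from 1 to 0 when $J$ is of order $\sqrt K$. For a large set of starting points we also give a bound valid at all times, and locate the worst-case burn-in over that set to within a bounded number of iterations.

*Key words and phrases.* Gibbs sampler, variance component model, geometric ergodicity, cutoff, drift condition, Fredholm determinant.

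## 1. Introduction

The one-way variance component model was one of the examples with which Gelfand and Smith [5] brought Gibbs sampling into Bayesian practice. It remains a basic test of what can be proved about the number of iterations that the algorithm needs.

For $K$ groups of $J$ observations, with $J$ sufficiently large and a suitable start, Rosenthal [15] bounded the variation distance to the posterior after $k$ iterations by
$$1.1\exp\big(-Bk/(1+\log K/\log J)\big)+kA_1e^{-A_2K}.$$
The second term grows with $k$. A further bound in [15] does tend to zero, but only subexponentially. This leaves open whether the second term is an artifact, and how fast the chain really converges.

Later work gives partial answers. Hobert and Geyer [7] proved geometric ergodicity. Jones and Hobert [10] obtained explicit bounds, in which the drift coefficient for this sampler is $1-O(K^{-2})$. Yang and Rosenthal [19] proved bounded burn-in from a centered start when the error variance is known, again with correction terms that grow with $k$. Ascolani and Zanella [1] proved bounded mixing times from warm starts for a broad class of hierarchical models. For block samplers, Qin and Hobert [13] and Davis and Hobert [3] showed that the geometric rate tends to 0 when $J$ grows faster than roughly $K^{3/2}$; see also [8]. None of these results determines the geometric rate of the sampler of [15].

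We determine it here, asymptotically in $K$, for bounded data summaries with variance estimates bounded away from zero (Theorem 1). The answer involves only $J^2/K$ and one ratio of prior parameters. For fixed $J$, one minus the rate is asymptotic to an explicit multiple of $K^{-1/3}$. In particular, Rosenthal's correction term cannot simply be deleted. We replace it by a term that is exponentially small in $K$ and decays in $k$ at the correct rate. We also allow every $J\ge2$, and find the constant in the burn-in time.

The rate is set far from the posterior mode, in a region where $|\mu|\approx\sigma_0\sqrt{JK}$, the error variance is about $\mu^2$, and the between-group variance is of order $(JK)^{-1/3}$. There the sampler treats the data almost as noise. A related effect, for heavy-tailed errors, was studied by Papaspiliopoulos and Roberts [12].

Several ingredients come from earlier work. The approximating dynamical system is from [15], and the connection between such systems and the EM algorithm is discussed in [16]. Cutoff near an attracting fixed point is known for other small-noise processes [2, 9]. Lemma 2 below combines drift with a Lipschitz estimate in the spirit of [6], and we pass to variation distance by one step of smoothing, as in [11, 13]. The main new steps are a drift function with the asymptotically exact coefficient, and a matching lower bound that does not need reversibility.

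Section 2 recalls the algorithm. Section 3 gives the model and Theorem 1. Section 4 proves two general lemmas, and Section 5 applies them. An Appendix collects the facts we use about Fredholm determinants.

## 2. The Gibbs sampler

Let $\pi$ be the joint law of several variables. One iteration of the Gibbs sampler visits them in a fixed order and redraws each from its conditional law given the current values of the others. This defines a Markov chain $x^{(0)},x^{(1)},\dots$ with stationary distribution $\pi$. Write
$$d_x(k)=\|\mathcal L(x^{(k)}\mid x^{(0)}=x)-\pi\|_{\rm var},\qquad \|\pi_1-\pi_2\|_{\rm var}=\sup_E|\pi_1(E)-\pi_2(E)|.$$

The *burn-in* is the time at which $d_x(k)$ falls below a given level. The *geometric rate* describes $\limsup_k d_x(k)^{1/k}$. With two blocks of variables, the rate can be studied through a reversible marginal chain. The sampler below has three blocks, so that reduction does not apply.

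## 3. Variance component models and main result

For $1\le i\le K$ and $1\le j\le J$, the model is
$$Y_{ij}\sim N(\theta_i,\sigma_e^2),\qquad \theta_i\sim N(\mu,\sigma_\theta^2),$$
with conditional independence at each level. The priors are independent:
$$\sigma_\theta^2\sim{\rm IG}(a_1,b_1),\qquad\sigma_e^2\sim{\rm IG}(a_2,b_2),\qquad\mu\sim N(\mu_0,\sigma_0^2).$$
Here $a_1,b_1,a_2,b_2,\sigma_0>0$ are fixed, and ${\rm IG}(a,b)$ has density proportional to $x^{-a-1}e^{-b/x}$. Let $\bar Y_i$ be the group means and $y$ their average, and put
$$v_1=\frac1{JK}\sum_{i,j}(Y_{ij}-\bar Y_i)^2,\qquad v_2=\frac1K\sum_i(\bar Y_i-y)^2.$$
For a state $x=(\sigma_\theta^2,\sigma_e^2,\mu,\theta)$ put
$$r=\frac1K\sum_i(\theta_i-\mu)^2,\qquad s=\frac1{JK}\sum_{i,j}(Y_{ij}-\theta_i)^2,\qquad t=\frac1K\sum_i\theta_i.$$
One iteration draws, in order,
$$\sigma_\theta^2\sim{\rm IG}\big(a_1+\tfrac K2,\,b_1+\tfrac{Kr}2\big),\qquad\sigma_e^2\sim{\rm IG}\big(a_2+\tfrac{JK}2,\,b_2+\tfrac{JKs}2\big),$$
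$$\mu\sim N\Big(\frac{\sigma_\theta^2\mu_0+K\sigma_0^2t}{\sigma_\theta^2+K\sigma_0^2},\frac{\sigma_\theta^2\sigma_0^2}{\sigma_\theta^2+K\sigma_0^2}\Big),\qquad\theta_i\sim N\Big(\frac{J\sigma_\theta^2\bar Y_i+\sigma_e^2\mu}{J\sigma_\theta^2+\sigma_e^2},\frac{\sigma_\theta^2\sigma_e^2}{J\sigma_\theta^2+\sigma_e^2}\Big).$$

We fix $\delta\in(0,1)$ and assume
$$J\ge2,\qquad\delta\le v_1\le\frac1\delta,\qquad\frac{v_1}{J-1}+\delta\le v_2\le\frac1\delta,\qquad|y-\mu_0|\le\frac1\delta.\tag{1}$$
If the data come from the model with fixed positive variances, then for small $\delta$ this holds with probability tending to 1 as $K\to\infty$.

Our starting set is $R=\{x:r\ge\delta/10,\ s\le20/\delta\}$, which contains the set $R_*$ of [15]. Put
$$d(k)=\sup_{x\in R}d_x(k),\qquad\rho=\limsup_{k\to\infty}d(k)^{1/k}.$$
Let $w_*=v_1/((J-1)v_2)$, and let $\lambda$ be the larger eigenvalue of $\mathbf M(w_*)$, where
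$$\mathbf M(w)=\begin{pmatrix}w(2-w)&(1-w)^2\\ w^2/J&(1-w^2)/J\end{pmatrix}.$$
Finally, set
$$k_*=\frac{\log K}{2\log(1/\lambda)},\qquad\gamma=\frac32\Big(\frac{b_1^2J^2}{\sigma_0^4K}\Big)^{1/3},\qquad g=1-e^{-\gamma}.$$

**THEOREM 1.** *For every sufficiently small $\varepsilon>0$ there are positive numbers $A,B,K_0$, depending only on $\varepsilon$, $\delta$ and the priors, such that under (1), for all $K\ge K_0$ and $k\ge1$:*

(a) $\quad d(k)\le A(\lambda+\varepsilon)^{k-k_*}+e^{-BK}\big(1-(1-\varepsilon)g\big)^k$;

(b) $\quad d(k)\ge1-A\lambda^{k_*-k}$;

(c) $\quad(1-\varepsilon)g\le1-\rho\le(1+\varepsilon)g$.

**REMARKS.**

1. Part (c) gives three regimes as $K\to\infty$. If $J^2/K\to0$, then $1-\rho\sim\gamma$. If $J^2/K\to c\in(0,\infty)$, then $\rho\to\exp\{-\frac32(b_1^2c/\sigma_0^4)^{1/3}\}$. If $J^2/K\to\infty$, then $\rho\to0$. In the last regime we do not determine how fast $\rho$ tends to 0.

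2. Part (c) also holds for the usual geometric rate $\sup_x\limsup_kd_x(k)^{1/k}$, with the supremum over all states. The upper bound on this rate follows from (10) below, and the proof of the lower bound uses a single starting point.

3. By (a) and (b), the first time that $d(k)$ falls below any fixed level in $(0,1)$ is $k_*+O(1)$. Thus there is cutoff whenever $\log J=o(\log K)$. By (5) below, $k_*$ is of order $\log K/\log J$, in agreement with [15]. Part (b) already holds for the natural start $x^\circ$ given by $\theta_i=\bar Y_i$ and $\mu=y$.

4. If $J=o(\sqrt K)$, then $\gamma(1+\log K/\log J)\to0$. By (c), the first term of Rosenthal's bound is then not by itself a bound for all $k$, whatever fixed $B$ is chosen.

5. The slow term in (a) has an exponentially small coefficient, so it does not affect ordinary burn-in from $R$. We have not computed numerical values of $A$, $B$ and $K_0$.

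## 4. The main lemmas

The first lemma joins a global drift rate to a local contraction rate with almost no loss in either.

Let $P$ be a Markov kernel on a metric space, let $V\ge1$, and let $U$ be a ball of radius at most 1 about a point $z_*$. For bounded $f$, let $L(f)$ be the Lipschitz constant of $f$ on $U$, and let $N(f)=\sup_z|f(z)-f(z_*)|/V(z)$.

**LEMMA 2.** *Let $\mathcal C$ be a set containing $z_*$, and let $k_0\ge1$ be an integer. Let $\alpha,\beta,\eta,h,\omega>0$ satisfy $\max(\alpha,\beta)+h\le\omega<1$ and $\eta\le h^2\omega^{k_0}/4$. Suppose that*

(i) *$PV\le\beta V$ outside $\mathcal C$;*

(ii) *$P^{k_0}(V1_{U^c})\le\eta$ on $\mathcal C$, and $P(V1_{U^c})(z_*)\le\eta$;*

(iii) *$L(Pf)\le\alpha L(f)+\eta N(f)$ for all bounded $f$.*

*If $0\le f\le1$ and $H=4(1+L(f))/(h\omega^{k_0})$ is finite, then for all $k\ge0$,*
$$N(P^kf)\le H\omega^k,\qquad L(P^kf)\le\alpha^kL(f)+\eta H\omega^k/h.$$

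**PROOF.** Write $f_k=P^kf$, $L_k=L(f_k)$ and $N_k=N(f_k)$. By (ii), $|f_{k+1}(z_*)-f_k(z_*)|\le L_k+\eta N_k$. The same bound holds for $|f_{k+k_0}(z)-f_k(z_*)|$ when $z\in\mathcal C$. Treating $z\notin\mathcal C$ and $z\in\mathcal C$ separately gives, for $k+1\ge k_0$,
$$N_{k+1}\le\max\big\{(\beta+\eta)N_k+L_k,\ 2L_{k+1-k_0}+2\eta N_{k+1-k_0}\big\}.$$

Put $H_0=1+L_0$, so that $\eta H\le hH_0$ and $4H_0=h\omega^{k_0}H$. We show by induction that $L_k\le H_0\omega^k$ and $N_k\le H\omega^k$. The step for $L_k$ follows from (iii). For $k<k_0$ we have $N_k\le1\le H\omega^k$. After that, the two entries of the maximum are at most $(\beta H+2H_0)\omega^k$ and $4H_0\omega^{k+1-k_0}$, and both are at most $H\omega^{k+1}$.

Finally, iterating (iii) gives $L_k\le\alpha^kL_0+\eta H\sum_{i<k}\alpha^{k-1-i}\omega^i$, and the sum is at most $\omega^k/h$. ∎

Without reversibility, a set that is hard to leave need not force a slow asymptotic rate. The second lemma supplies a criterion in terms of closed paths.

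**LEMMA 3.** *Let $(z_n)$ be a chain on an open subset of Euclidean space, with kernel $P$ and stationary distribution $\pi$. Suppose that it has a transition density with $0<\psi(z,z')\le\bar\psi(z')$, and let $\psi_n$ be the $n$-step density. Let $G$ have positive measure, let $T=\min\{n\ge1:z_n\in G\}$, and let $\vartheta>0$. Suppose that*
$$H(z)=\sum_{n\ge1}e^{\vartheta n}\,{\rm Prob}_z(T\ge n)\ \text{ for all }z,\qquad\text{and}\qquad H_*=\sup_GH\cdot\int_G\bar\psi,$$
*are finite. Then at least one of the following holds.*

(i) *There are a complex number $\zeta\ne1$ with $0<|\zeta|<e^\vartheta$, and a nonzero function $\phi$ with $|\phi|\le H$, such that $P\phi=\phi/\zeta$.*

(ii) *For all $n\ge1$,*
$$\int_G\psi_n(z,z)\,dz\le1+2n\big(4H_*^2+|\log\vartheta|\big)e^{-\vartheta n}.$$

**PROOF.** For $z,z'\in G$ and $|\zeta|<e^\vartheta$, let $h_\zeta(z,z')=\sum_{n\ge1}\zeta^n\psi_n^G(z,z')$. Here $\psi_n^G$ is the $n$-step density over paths whose intermediate points avoid $G$. Then $|h_\zeta(z,z')|\le H(z)\bar\psi(z')$. Since $h_1$ is a Markov kernel, $H_*\ge1$. By the Appendix, $\mathcal D(\zeta)=\det(I-h_\zeta)$ is analytic, $|\mathcal D|\le\exp(4H_*^2)$, $\mathcal D(0)=1$ and $\mathcal D(1)=0$.

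Suppose that $\mathcal D(\zeta)=0$ for some $\zeta\ne1$. Then $\phi=h_\zeta\phi$ has a nonzero solution on $G$ with $|\phi|\le1$. Its extension $\phi(z)=E_z[\zeta^T\phi(z_T)]$ satisfies (i).

Now suppose that 1 is the only zero. We first show that it is simple. The kernel $h_1$ has a positive density and stationary distribution $\pi(\cdot\mid G)$, so it converges in variation distance from every point [18]. Dominated convergence gives ${\rm tr}\,h_1^j\to1$. For $0<\zeta<1$ we have $0\le h_\zeta\le\zeta h_1$. Hence, as $\zeta\uparrow1$,
$$-\log\mathcal D(\zeta)=\sum_{j\ge1}\frac{{\rm tr}\,h_\zeta^j}{j}\le(1+o(1))\log\frac1{1-\zeta},$$
so the zero is simple.

Let $\ell_n$ be the integral of $\psi(z_0,z_1)\cdots\psi(z_{n-1},z_0)$ over all $n$-tuples with at least one point in $G$. By cyclic symmetry, the coefficient of $\zeta^n$ in ${\rm tr}\,h_\zeta^j$ is $j/n$ times the part of $\ell_n$ with exactly $j$ points in $G$. Therefore
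$$\log\frac{\mathcal D(\zeta)}{1-\zeta}=-\sum_{n\ge1}\frac{\ell_n-1}{n}\,\zeta^n.$$
The left side is analytic in $|\zeta|<e^\vartheta$. By the maximum principle, its real part is at most $4H_*^2+|\log\vartheta|$. Carathéodory's inequality bounds its coefficients, and (ii) follows because $\ell_n\ge\int_G\psi_n(z,z)\,dz$. ∎

## 5. The proof of Theorem 1

After an affine change of units we may take $\mu_0=0$ and $\sigma_0=1$. This may require decreasing $\delta$ and enlarging $R$. That is harmless, since our lower bounds use only starting points arbitrarily close to $x^\circ$.

Throughout, $K$ is large. The positive constants $c,C$ may change from line to line. They depend only on $\delta$, the priors and fixed auxiliary parameters such as $\varepsilon$. All estimates are uniform in $J$ and in data satisfying (1). An event is *negligible* if its probability is at most $e^{-cK}$. The $L^j$ norm of a random variable is written $\|\cdot\|_j$.

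Let $z_k=(u,\tau,\mu)$ be the value of $(\sigma_\theta^2,\sigma_e^2,\mu)$ in $x^{(k+1)}$. This is a Markov chain on $\mathcal Y=(0,\infty)^2\times\mathbb R$. We call its kernel $P$, and write $\pi$ also for its stationary law. Since $\theta$ is drawn last, $z_k$ and $x^{(k+1)}$ are at the same variation distance from stationarity. Put
$$p=\frac{Ju}{Ju+\tau},\quad w=1-p,\quad D=v_2+(\mu-y)^2,\quad\nu=\frac{uw}K,\quad\bar t=w\mu+py.$$
Note that $uw=p\tau/J$.

Write $\theta_i=p\bar Y_i+w\mu+\sqrt{uw}\,\xi_i$, with $\xi$ standard normal in $\mathbb R^K$. Let $Z_1,Z_2$ be the components of $\xi$ in the directions $(\bar Y_i-y)_i$ and $(1,\dots,1)$, and put $\Xi=\sqrt{v_2}Z_1+(y-\mu)Z_2$. One step $z\mapsto z'$ is given by
$$\begin{gathered}r=p^2D+2p\sqrt\nu\,\Xi+\nu|\xi|^2,\qquad s=v_1+w^2D-2w\sqrt\nu\,\Xi+\nu|\xi|^2,\qquad t=\bar t+\sqrt\nu Z_2,\\ u'=\frac{2b_1+Kr}{X},\qquad\tau'=\frac{2b_2+JKs}{X_e},\qquad\mu'=qt+\sqrt{1-q}\,Z,\qquad q=\frac K{K+u'}.\end{gathered}\tag{2}$$
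Here $X\sim\chi^2_{K+2a_1}$, $X_e\sim\chi^2_{JK+2a_2}$, $Z\sim N(0,1)$ and $\xi$ are independent. Also $r=(t-\mu)^2+r^\perp$, where $r^\perp/\nu$ is a noncentral $\chi^2_{K-1}$ variable independent of $t$. Since $p^2+w\ge3/4$,
$$Er=p^2D+uw\ge\tfrac34\min(u,v_2).\tag{3}$$

Let $S$ be a positive multiple of a noncentral $\chi^2_K$ variable, with mean $\bar S$. Applying $e^{-a}\le(1+2a/K)^{-K/2}$ to the exponential factor of its Laplace transform gives
$$Ee^{-xS}\le(1+2x\bar S/K)^{-K/2},\qquad x\ge0.\tag{4}$$
Thus $E\varphi(S)\le E\varphi(\bar S\chi_K^2/K)$ for completely monotone $\varphi$, and $\{S\le(1-c)\bar S\}$ is negligible.

The matrix $\mathbf M(w)$ has nonnegative entries and determinant. In the norm $\max(|x_1|,\frac32|x_2|)$ it contracts by the factor $\max(1-p^2/3,3/4)$. Also $p_*=1-w_*\ge\delta^2$. Comparing $\lambda$ with the first diagonal entry and with the trace gives
$$c/J\le w_*\le\lambda\le\min(C/J,\,1-c).\tag{5}$$
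We shall often use the following dichotomy:
$$\gamma=o(1)\ \text{ if }J\le K^{1/4},\qquad\lambda+1/J=o(1)\ \text{ otherwise}.\tag{6}$$

Introduce the norm $\|z\|_*^2=u^2+p_*^2\tau^2/(Jw_*^2)+\mu^2$, in which $\tau$ has weight of order $\sqrt J$. Introduce also the noise vector
$$\mathbf n=\Big(\frac{Z_1}{\sqrt K},\frac{Z_2}{\sqrt K},\frac Z{\sqrt K},\frac{|\xi|^2}K-1,\frac XK-1,\sqrt J\Big(\frac{X_e}{JK}-1\Big),\frac1K\Big).$$
Then $E|\mathbf n|\le CK^{-1/2}$, and $\{|\mathbf n|>c\}$ is negligible for each fixed $c$.

Equations (2) have the form $z'=\Phi(z,\mathbf n)$. For $z$ in a fixed compact subset of $\mathcal Y$ and small $\mathbf n$, the first two derivatives of $\Phi$ are bounded in the norm $\|\cdot\|_*$, uniformly in $J$. Indeed, $Jw$, $\sqrt{Juw}$ and $\sqrt J(\tau'-v_1)$ have bounded derivatives there. The noiseless map is
$$F(z)=\Phi(z,0)=(p^2D+uw,\ v_1+w^2D+uw,\ \bar t\,).$$
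It has the fixed point
$$z_*=(u_*,\tau_*,y)=\Big(v_2-\frac{v_1}{J-1},\ \frac{Jv_1}{J-1},\ y\Big).$$
Put $\mathbf x=(u-u_*,(\tau_*-\tau)/J)^T$. We have $uw=u-p^2(u+\tau/J)=\tau/J-w^2(u+\tau/J)$ and $u_*+\tau_*/J=v_2$. Hence $F$ acts exactly by
$$\mathbf x'=\mathbf M(w)\mathbf x+(\mu-y)^2(p^2,-w^2/J)^T,\qquad\mu'-y=w(\mu-y).\tag{7}$$
The weights in $\|\cdot\|_*$ make $\mathbf M(w_*)$ symmetric, so the derivative of $F$ at $z_*$ has norm $\lambda$.

For fixed $M$, let $\mathcal C_M=\{1/M\le u\le M,\ 0<\tau\le M,\ |\mu|\le M\}$.

**LEMMA 4.** *For $z\in\mathcal C_M$ and $k\ge1$, the points $F^kz$ lie in a fixed compact subset of $\mathcal Y$, and $\|F^kz-z_*\|_*\le C\lambda^{k-1}$. Moreover, $\|F^k(v_2,v_1,y)-z_*\|_*\ge c\lambda^{k+1}$ for $k\ge0$.*

**PROOF.** Along an orbit, $D$ is nonincreasing, $v_1\le\tau'\le v_1+D+\tau/2$, and $u'\le D+\tau/2$. So the orbit is bounded. After one step we also have $\tau\le v_1+D+u$, and then
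$$u'-u=p^2(D-u-\tau/J)\ge p^2(\delta-3u)/2.$$
Together with (3), this keeps $u$, and hence $p$, bounded away from zero. By (7) and the contraction property of $\mathbf M(w)$, the orbit converges to $z_*$ at a uniform geometric rate.

Let $w_i,p_i$ be the values along the orbit. The ratios $w_i/w_*$ and $p_i/p_*$ are then $1+O((1-c)^i)$. Thus any product of $l$ consecutive matrices $\mathbf M(w_i)$ is at most $C\mathbf M(w_*)^l$ entrywise, and $|\mu_i-y|\le Cw_*^i$. Now (7) and (5) give
$$\|F^kz-z_*\|_*\le C\sqrt J\lambda^k+C\sum_{i<k}\lambda^{k-1-i}\lambda^{2i}\le C\lambda^{k-1}.$$

For the start $(v_2,v_1,y)$, the forcing term in (7) vanishes and the ratios above are bounded below. So the products are at least $c\mathbf M(w_*)^k$ entrywise. Both weighted coordinates of the initial vector $\mathbf x$ are at least $c/J\ge c'\lambda$. Projecting on the positive unit eigenvector gives the lower bound. ∎

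Fix $\varepsilon$ so small that $\lambda+\varepsilon\le1-c$, and put $\alpha=\lambda+\varepsilon/2$. We say that the chain *starts from* $\bar z$ if either $z_0=\bar z$, or $z_0$ is generated from a state $x^{(0)}$ with $(r,s,t)=\bar z$.

**LEMMA 5.** *There is a $\|\cdot\|_*$-ball $U$ about $z_*$, of fixed radius at most 1, with the following properties.*

(i) *For each fixed $M$ there is a fixed $k_0\ge1$ for which the following holds. If the chain starts from $\bar z\in\mathcal C_M$ and $k\le K$, there is an event $E_k$ with negligible complement such that*
$$E\big[\|z_k-F^k\bar z\|_*;E_k\big]\le CK^{-1/2}.$$
*On $E_k$ we have $z_k\in U$, provided that $k\ge k_0$ or $z_0=z_*$.*

(ii) *For bounded $f$ and fixed $j>1$, we have $L(Pf)\le C\sqrt K\sup|f|$ and*
$$L(Pf)\le\alpha L(f)+e^{-cK}\sup_{z\in U}\|f(z')-f(z_*)\|_j.$$

**PROOF.** By the derivative bounds, we can choose $U$ and then $\varrho>0$ so that, for $|\mathbf n|\le\varrho$, the map $\Phi(\cdot,\mathbf n)$ sends $U$ into itself with Lipschitz constant at most $\alpha$. By Lemma 4, some $F^{k_0}$ maps $\mathcal C_M$ into the concentric ball of half the radius.

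Let $E_k$ be the event that all the noise vectors used are smaller than a sufficiently small constant. On $E_k$, each step adds at most $C|\mathbf n|$ to $\|z_i-F^i\bar z\|_*$; by (2), this is true even at a first step with $\tau$ near 0. The previous error is multiplied by at most $C$ in each of the first $k_0$ steps, and by at most $\alpha$ afterwards. This proves (i).

For (ii), the gradient in $z$ of the log density of $(\theta,z')$ is
$$\frac{\xi\cdot\nabla E\theta}{\sqrt{uw}}+\frac{|\xi|^2-K}2\nabla\log(uw)+(K+2a_1-X)\frac{K(\mu-t)}{2b_1+Kr}\nabla\mu.$$
The last fraction is at most $r^{-1/2}$ in absolute value. By (3) and (4), each fixed moment norm of this gradient is $O(\sqrt K)$ on $U$. This gives the first bound.

For the second, take $f(z_*)=0$. Let $\chi(\mathbf n)\in[0,1]$ be a smooth cutoff, equal to 1 for $|\mathbf n|\le\varrho/2$ and to 0 for $|\mathbf n|\ge\varrho$. The function $E[f(\Phi(z,\mathbf n))\chi(\mathbf n)]$ has Lipschitz constant at most $\alpha L(f)$ on $U$.

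Differentiate the remainder $E[f(z')(1-\chi(\mathbf n))]$ as an integral over $(\theta,z')$. With these variables held fixed, $\mathbf n$ has bounded $z$-derivatives on the support of $\chi$. The resulting integrand vanishes outside the negligible event $\{|\mathbf n|\ge\varrho/2\}$. Hölder's inequality completes the proof. ∎

We need three more lemmas, whose proofs are postponed.

**LEMMA 6.** *There are a function $V\ge1$ and fixed numbers $M$ and $j_0>1$ such that*
$$PV\le\big(1-(1-\varepsilon/2)g\big)V\quad\text{outside }\mathcal C_M.$$
*For every $x^{(0)}$, $EV(z_0)$ is finite. If $x^{(0)}\in R$, or if the chain starts from a point of any fixed $\mathcal C_{M'}$, then $\|V(z_k)\|_{j_0}\le\exp(2(k+1)K^{2/3})$ for $k\ge1$.*

**LEMMA 7.** *Suppose that $\gamma\le\Gamma$, and let $\Gamma$ and $j\ge1$ be fixed. Put $W=u+\tau+\exp(|\mu|-2K^5)$. Then for all $z$,*
$$\|W(z')\|_j\le0.4e^{-2\gamma}W(z)+CK^{10}.$$

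**LEMMA 8.** *Suppose that $\gamma\le\Gamma$, with $\Gamma$ fixed. There is a set $\mathcal T\subset\{W\le K^{11}\}$, disjoint from $U$, such that uniformly in $n\ge1$,*
$$\int_{\mathcal T}\psi_n(z,z)\,dz\ge\exp\big(-(1+o(1))\gamma n-K^{3/4}\big).$$

**PROOF OF THEOREM 1(a).** Apply Lemma 2 with $\mathcal C=\mathcal C_M$, enlarged to contain $U$, and with
$$\beta=1-(1-\varepsilon/2)g,\qquad\omega=\max\{\lambda+\varepsilon,\,1-(1-\varepsilon)g\},\qquad h=1/K,\qquad\eta=e^{-cK}.$$
Since $g\ge cK^{-1/3}$, we have $\max(\alpha,\beta)+h\le\omega\le1-1/K$. The other hypotheses follow from Lemmas 5 and 6 and Hölder's inequality. For $0\le f\le1$ and $f_k=P^{k+1}f$, we have $L(f_0)\le C\sqrt K$, and so
$$N(f_k)\le K^2\omega^k,\qquad L(f_k)\le C\sqrt K\alpha^k+e^{-cK}\omega^k.\tag{8}$$

Suppose that a random point $z$ lies in $U$ on an event $E_*$, with $E[\|z-z_*\|_*;E_*]\le CK^{-1/2}$ and $E[V(z);E_*^c]\le e^{-cK}$. Then (8) gives
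$$E|f_k(z)-f_k(z_*)|\le C\alpha^k+e^{-cK}\omega^k.\tag{9}$$
This applies to one step from $z_*$, and so bounds $|f_{k+1}(z_*)-f_k(z_*)|$. Also $f_k(z_*)\to\pi f$, by (8) and bounded convergence. Summing over $k$ shows that $|f_k(z_*)-\pi f|$ obeys a bound of the same form as (9). In particular, for all $z$ and $k$,
$$\|P^k(z,\cdot)-\pi\|_{\rm var}\le CK^2V(z)\omega^k.\tag{10}$$

Now start from a point of any fixed $\mathcal C_{M'}$, and put $l=\lceil k_*\rceil+k_0=O(\log K)$. By Lemmas 4–6, (9) applies to $z_l$. Since $\omega^{-l}\le K^C$, we get
$$\|\mathcal L(z_k)-\pi\|_{\rm var}\le C\bar d(k),\qquad\bar d(k)=(\lambda+\varepsilon)^{k-k_*}+e^{-cK}\omega^k.\tag{11}$$
For $k\le l$ this holds trivially, by increasing $C$.

It remains to treat $x^{(0)}\in R$ with $r>M'$, where $M'$ is large. Note that $(t-y)^2\le s$, so $t$ is bounded on $R$. Outside a negligible event, $z_0$ satisfies $u\ge M'/2$, $\tau\le22/\delta$ and $|\mu|\le C+\sqrt u$. Then $w^2D\le C/M'$ and $uw\le11/\delta$. By (2)–(4), the event $\{x^{(1)}\notin R\}$ is negligible. Its contribution to $d_x(k)$ is at most $e^{-cK}\omega^k$, by (10), Lemma 6 and Hölder's inequality.

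Moreover, the value of $r$ at $x^{(1)}$ has mean at most $E(D+\tau/2)\le C$, independently of $M'$. We may therefore choose $M'$ so that this value exceeds $M'$ with probability at most $\varepsilon/2$. Hence
$$d(k)\le C\bar d(k)+\tfrac\varepsilon2d(k-1),\qquad k\ge2.$$
Since $\bar d(k-1)\le\bar d(k)/\varepsilon$, induction gives $d(k)\le C\bar d(k)$. This is (a). ∎

**PROOF OF THEOREM 1(b).** We may assume $k\le k_*$. Start at $x^\circ$, for which $(r,s,t)=\bar z=(v_2,v_1,y)$. By Lemma 5, for $a>0$,
$${\rm Prob}\big(\|z_{k-1}-F^{k-1}\bar z\|_*>a\big)\le CK^{-1/2}/a+e^{-cK}.$$
Lemmas 4 and 5 and (11), at time $K$, give the same bound for $\pi(\|z-z_*\|_*>a)$. By Lemma 4, the balls of radius $a=c\lambda^k$ about $F^{k-1}\bar z$ and $z_*$ are disjoint for small $c$. Since $K^{-1/2}=\lambda^{k_*}$, (b) follows. ∎

**PROOF OF THEOREM 1(c).** By (6), $\lambda+\varepsilon/2\le1-(1-\varepsilon)g$ for large $K$. So (a), with $\varepsilon/2$ in place of $\varepsilon$, gives $1-\rho\ge(1-\varepsilon)g$.

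The other inequality is trivial when $(1+\varepsilon)g\ge1$. We may thus assume that $\gamma\le\Gamma$ for a fixed $\Gamma$, so that $J\le C\sqrt K$. We apply Lemma 3 with $G=\{W\le K^{11}\}$ and $\vartheta=(1+\varepsilon/2)\gamma$.

Lemma 7 gives $PW\le\frac12e^{-2\gamma}\max(W,K^{11})$. By iteration,
$${\rm Prob}_z(T>n)\le(\tfrac12e^{-2\gamma})^n\max(1,W(z)/K^{11}).$$
Thus $H\le C(1+W/K^{11})$. An ${\rm IG}(a,b)$ density is at most $a(a+1)/b$, so we may take $\bar\psi(z')=K^C\sqrt{1+K/u'}$. Hence $H_*\le K^C$.

We now rule out alternative (ii). Use (11), with its $\varepsilon$ taken so small that $\lambda+\varepsilon\le e^{-3\gamma}$; this is possible by (6). Lemma 5 and (11) at time $K$ give $\pi(U^c)\le e^{-cK}$. Therefore, for some fixed $c_1>0$,
$$\int_U\psi_n(z,z)\,dz\ge\pi(U)-\sup_{z\in U}\|P^{n-1}(z,\cdot)-\pi\|_{\rm var}\int_U\bar\psi\ge1-K^C(e^{-3\gamma n}+e^{-c_1K}).$$
Take $n=\lfloor c_1K/(3\gamma)\rfloor$ and add the contribution of $\mathcal T$ from Lemma 8. This gives
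$$\int_G\psi_n(z,z)\,dz\ge1+e^{-(1+o(1))\gamma n},$$
which contradicts (ii). So there are $\zeta$ and $\phi$ as in (i), with $|\phi|\le C(1+W)$.

We claim that $E_x\phi(z_0)\ne0$ for some $x\in R$ arbitrarily close to $x^\circ$. The states with $\theta_i=t+a(\bar Y_i-y)$ have
$$r=(t-\mu)^2+a^2v_2,\qquad s=v_1+(t-y)^2+(1-a)^2v_2.$$
So the values of $(r,s,t)$ near $x^\circ$ cover an open box. Suppose that $E_x\phi(z_0)$ vanishes on that box. Uniqueness of Laplace transforms in $(r,s)$ shows that, for almost all $(u,\tau)$, the function $\phi(u,\tau,\cdot)$ has mean zero under $N(qt,1-q)$ for all rational $t$ in an interval. Here $q=K/(K+u)$. Completeness of the normal location family gives $\phi=0$ almost everywhere. Then $\phi=\zeta P\phi=0$, a contradiction.

For such an $x$ and any fixed $j$, Lemma 7 gives $\sup_k\|\phi(z_k)\|_j<\infty$. By Hölder's inequality,
$$|\zeta|^{-k-1}|1-\zeta|\,|E_x\phi(z_0)|=|E_x\phi(z_{k+1})-E_x\phi(z_k)|\le C'd_x(k)^{1-1/j},$$
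where $C'$ does not depend on $k$. Hence $\rho^{1-1/j}\ge e^{-\vartheta}$. Taking $j$ large gives $\rho\ge e^{-(1+\varepsilon)\gamma}\ge1-(1+\varepsilon)g$. ∎

We turn to the postponed proofs.

**PROOF OF LEMMA 6.** Fix a small $\iota\le\varepsilon/24$, and put
$$\kappa=1-\iota,\qquad\gamma_0=\min\{\gamma,\log(1/\iota)\},\qquad m=\big\lceil\sqrt{K\gamma_0/6}\,\big\rceil.$$
Thus $cK^{1/3}\le m\le C\sqrt K$. For a small constant $u_0$, chosen below, define
$$V_0=e^{\kappa\mu^2/2},\qquad V_1=(u_0/u)^mV_0,\qquad V_2=u+\tau,$$
$$\mathcal B=\big\{u\le K,\ \sqrt\tau>(1+\iota)\big(\sqrt{v_1+D}+3\sqrt u+u|\mu|/K\big)\big\},$$
$$V=(V_0+V_1)\big(1+e^{K^{2/3}}1_{\mathcal B}\big)+V_2.$$

*Step 1: moments.* Let $\hat\mu=\max(|\mu|,|y|)$ and $\Delta=(|t|-\hat\mu)_+$. Then $\Delta\le\min(|t-\mu|,\sqrt\nu|Z_2|)$. Hence $\Delta^2\le Qr$, where $Q=Z_2^2/(Z_2^2+r^\perp/\nu)$. Also $qr\le(1-q)X$ by (2). Therefore
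$$|\mu'|\le q\hat\mu+\sqrt{q(1-q)}\sqrt{QX}+\sqrt{1-q}\,|Z|.\tag{12}$$
By Cauchy–Schwarz, $\mu'^2\le\hat\mu^2+QX+Z^2$.

The variable $Q$ is independent of $X$ and stochastically smaller than ${\rm Beta}(\frac12,\frac{K-1}2)$. The product of such a beta variable with an independent $\chi_K^2$ is $\chi_1^2$. So for $0<a<1$,
$$Ee^{aQX/2}=E(1-aQ)^{-K/2-a_1}\le(1-a)^{-a_1-1/2}.$$
It follows that $\|V_0(z')\|_j\le CV_0(z)$ for fixed $j<1/\kappa$.

Next let $S$ be as in (4) and independent of $X$. For a positive integer $i=O(\sqrt K)$, we claim that
$$E\Big(\frac X{2b_1+KS}\Big)^i\le e^{2i^2/K+O(i/K)}\Big[\Big(\bar S+\frac{2\kappa b_1}K\Big)^{-i}+e^{-cK}\bar S^{-i}\Big].\tag{13}$$
By (4), the left side is at most $EX^i\cdot E(\chi_K^2)^{-i}\cdot E(\bar S+2b_1/\chi^2_{K-2i})^{-i}$. The first two factors have product $\prod_{l=1}^i(K+2a_1+2l-2)/(K-2l)$. Since $\{\chi^2_{K-2i}>K/\kappa\}$ is negligible, (13) follows.

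Fix $j_0\in(1,1/\kappa)$. By (3), (13) and Hölder's inequality,
$$\|V_0(z')\|_{j_0}\le CV_0,\qquad\|V_1(z')\|_{j_0}\le\Big(\frac{Cu_0}{\min(u,1)}\Big)^mV_0,\tag{14}$$
with $C$ independent of $u_0$.

Both $r$ and $s-v_1$ are at most $1.01\nu|\xi|^2+101D$. Also $uw\le(u+\tau)/(1+\sqrt J)^2$, and $2.1/(1+\sqrt2)^2<0.37$. Using (6), we get for fixed $j$
$$\|V_2(z')\|_j\le2.1uw+C(1+\mu^2)\le0.4e^{-2\gamma_0}V_2+C(1+\mu^2).\tag{15}$$
Since $uw\le\tau/2$, it follows that $\|V(z')\|_{j_0}\le e^{2K^{2/3}}(V_0+V_1+\tau)$. For the starts in the lemma, the second line of (2) gives $\|(V_0+V_1+\tau)(z_0)\|_{j_0}\le e^{Cm}$. It also gives $EV(z_0)<\infty$ for every $x^{(0)}$. This proves the moment assertions.

*Step 2: from any $z$, the event $\{z'\in\mathcal B\}$ is negligible.* Outside a negligible event, $X\le2K$, $|Z|\le\sqrt K$ and $\tau'\le(1+\iota)^2s$. If also $u'\le K$, then $r\le2u'$ and $|t-\mu'|\le u'|\mu'|/K+\sqrt{2u'}$. By the triangle inequality,
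$$\sqrt s\le\sqrt{v_1+D'}+\sqrt r+|t-\mu'|\le\sqrt{v_1+D'}+3\sqrt{u'}+u'|\mu'|/K.$$
So $z'\notin\mathcal B$. With (14) and Hölder's inequality, this gives
$$PV\le PV_0+PV_1+PV_2+e^{-cK}(V_0+V_1).\tag{16}$$

*Step 3: a Gaussian integral.* Integrating $V_0(z')$ over $Z$ gives
$$\Psi(t,q)=(\iota+\kappa q)^{-1/2}\exp\frac{\kappa q^2t^2}{2(\iota+\kappa q)}.$$
Put $a=\kappa\nu$ and $q_0=1/(1+a)$. By (4), the event $\{q>q_0\}=\{u'<\kappa uw\}$ is negligible. For $q\le q_0$, convexity of $\log\Psi$ in $q$ gives $\Psi(t,q)\le\iota^{-1/2}+\Psi(t,q_0)$. If in addition $u'\le1$, then $\Psi(t,q)\le(1+1/K)\Psi(t,q_0)$, because the exponent increases with $q$.

Direct integration over $t\sim N(\bar t,\nu)$ gives
$$\Theta:=E\Psi(t,q_0)=\frac{1+a}{\sqrt{1+\iota a(1+a)}}\exp\frac{\kappa\bar t^{\,2}}{2(1+\iota a(1+a))}.\tag{17}$$
The prefactor is at most $\min(1+\nu,C)$. Weighting the law of $t$ by $\Psi(t,q_0)/\Theta$ changes it to $N(\ell\bar t,\ell\nu)$, where
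$$\ell=\frac{(1+a)(1+\iota a)}{1+\iota a(1+a)}\in[1,1+\nu].$$
We shall also use
$$\mu^2-\bar t^{\,2}\ge p(1+w)\mu^2-Cp(1+|\mu|).\tag{18}$$

*Step 4: the drift of $V_1$.* Let $z\notin\mathcal B$ and $u\le u_1$, where $u_1<\min(\delta,1/2)$ is a small constant. Then $\tau\le(1+3\iota)(v_1+D)$. By (1), $(v_1+D)/(JD)\le1-\delta^2/2$. For small $\iota$ and $u_1$ we therefore have $u+\tau/J\le(1-c)D$. Hence
$$p^2D\ge(1+c)pu.\tag{19}$$
By (14), the events $\{q>q_0\}$ and $\{u'>1\}$ contribute at most $e^{-cm}V_1$ to $PV_1$. Writing $\tilde E$ for expectation under the weighted law, Step 3 gives
$$PV_1\le(1+1/K)\,\Theta\,u_0^m\,\tilde E[u'^{-m}]+e^{-cm}V_1.\tag{20}$$

Under the weighted law, $r\ge S:=(t-\mu)^2/\ell+r^\perp$. This $S$ is $\nu$ times a noncentral $\chi_K^2$ variable, with mean
$$\bar S=uw+p^2v_2+(\ell\bar t-\mu)^2/\ell.$$
Since $\nu=p\tau/(JK)$, we have $\ell\bar t-\mu=-p(\mu-y)+O(pD^{3/2}/K)$. If $D\le K^{3/4}$, it follows from (19) that
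$$\bar S\ge uw+(1-o(1))p^2D\ge u(1+cp).$$
If $D>K^{3/4}$, we use only $\bar S\ge u(w+p^2)=u(1-pw)$.

Put $\chi_0=\min\{\iota,2\kappa b_1/(Ku)\}$. In both cases,
$$\bar S+2\kappa b_1/K\ge u\exp(\kappa\chi_0+c_0p),$$
where $c_0$ is a positive constant in the first case and $c_0=-2$ in the second. Insert (13), (17) and (18) into (20), and note that $2m^2/K=(1+o(1))\gamma_0/3$. We obtain
$$\frac{PV_1}{V_1}\le\exp\Big\{(1+o(1))\frac{\gamma_0}3-\kappa m\chi_0-pI\Big\}+e^{-cm},$$
where $I=\frac\kappa2(1+w)\mu^2-C(1+|\mu|)+c_0m$.

In the second case $m=o(\mu^2)$. So in both cases
$$I\ge\tfrac12\kappa^2(1+w)(v_1+D)+cm\ge\tfrac12\kappa^5(1+w)\tau+cm.$$
If $p>\iota$ or $\chi_0=\iota$, then $\kappa m\chi_0+pI\ge cm$. Otherwise, $p\tau=Juw$ gives
$$\kappa m\chi_0+pI\ge\kappa^7\Big(\frac{2b_1m}{Ku}+Ju\Big)\ge2\kappa^7\sqrt{\frac{2b_1mJ}K}\ge\frac43\kappa^7\gamma_0.$$
The last inequality uses $b_1J=\sqrt K(2\gamma/3)^{3/2}$. Thus $PV_1\le\beta_1V_1$, where $\beta_1=e^{-(1-10\iota)\gamma_0}$.

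Now choose $u_0$ so small that (14) gives $PV_1\le e^{-m}V_0$ for $u>u_1$. Then
$$PV_1\le\beta_1V_1+e^{-m}V_0\qquad\text{outside }\mathcal B.\tag{21}$$

*Step 5: the drift of $V_0$.* Let $z\notin\mathcal B$ and $u\ge u_0/3$. By Step 3 and (14),
$$PV_0\le\iota^{-1/2}+\Theta+e^{-cK}V_0.$$
Suppose that $|\mu|$ exceeds a large constant. If $u\le K$, then $\tau\le C(\mu^2+u)$, so $p\mu^2\ge c\min(Ju,\mu^2)$. By (17) and (18),
$$\log(\Theta/V_0)\le u/K-c\min(Ju,\mu^2)\le-c'\min(J,\mu^2).$$
If $u>K$, then $\nu\ge w$, so $w^2/(1+\iota\kappa\nu)\le1/(1+\iota\kappa)$. In this case (17) gives $\log(\Theta/V_0)\le-c\mu^2$.

Now $\gamma_0$ is bounded and $\gamma_0/J=o(1)$. Using (14) for bounded $\mu$, we conclude that
$$PV_0\le(1-c)e^{-\gamma_0}V_0+C\qquad(z\notin\mathcal B,\ u\ge u_0/3).\tag{22}$$

*Step 6: conclusion.* We check, using (15) and (16), that $PV\le(\beta_1+e^{-cm})V$ outside some $\mathcal C_M$.

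- On $\mathcal B$, the factor $e^{K^{2/3}}$ in $V$ dominates the factors $e^{Cm}$ arising from (14).
- Outside $\mathcal B$ with $u<u_0/3$, we have $V_0\le e^{-m}V_1$, so (14) and (21) suffice.
- Outside $\mathcal B$ with $u\ge u_0/3$, use (21) and (22). The remainder $C(1+\mu^2)$ is absorbed by $ce^{-\gamma_0}(V_0+V_2)$ unless $u$, $\tau$ and $|\mu|$ are all bounded.

Finally, by concavity and the inequality $1-e^{-\gamma_0}\ge(1-\iota)g$,
$$\beta_1+e^{-cm}\le e^{-(1-11\iota)\gamma_0}\le1-(1-12\iota)g\le1-(1-\varepsilon/2)g.\qquad∎$$

**PROOF OF LEMMA 7.** By (12) and $u'\ge2b_1/X$,
$$|\mu'|\le\hat\mu-\frac{2b_1\hat\mu}{2b_1+KX}+\sqrt X+|Z|.$$
For $|\mu|\ge K^5$, splitting according to whether $X\le K^2$ gives $\|e^{|\mu'|-|\mu|}\|_j\le e^{-K}$. For all $\mu$, this norm is at most $e^{CK}$. So $W_1=\exp(|\mu|-2K^5)$ satisfies $\|W_1(z')\|_j\le e^{-K}W_1+1$.

Since $\gamma$ is bounded, (15) holds with $\gamma$ in place of $\gamma_0$. Add the two bounds, and use $C(1+\mu^2)\le C'K^{10}+e^{-K}W_1$. ∎

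**PROOF OF LEMMA 8.** Put
$$u_\dagger=\big(b_1^2/(JK)\big)^{1/3},\qquad\mu_\dagger=\sqrt{JK},\qquad h=\sqrt{2\gamma/3}=\sqrt{Ju_\dagger}=\frac{b_1}{\sqrt Ku_\dagger}.$$
Use the coordinates
$$\mathbf v=\Big(\frac{\sqrt K}2\log\frac u{u_\dagger},\ \frac{\mu-\mu_\dagger}{\sqrt{2u_\dagger/K}}\Big).$$
Let $N=K^{1/5}$ and $\mathcal T_a=\{|\mathbf v|\le aN,\ |\tau/(JK)-1|\le K^{-2/5}\}$. We take $\mathcal T=\mathcal T_1$. It is disjoint from $U$, lies in $\{W\le K^{11}\}$, and has volume at least $K^{-C}$. On $\mathcal T_2$,
$$u=u_\dagger(1+O(K^{-3/10})),\qquad p=\frac uK(1+O(K^{-2/5})),\qquad D=JK(1+O(K^{-1/2})).$$

Define $Z_3,Z_4,Z_5$ by
$$|\xi|^2-Z_1^2-Z_2^2=K+\sqrt{2K}Z_3,\qquad X=K+\sqrt{2K}Z_4,\qquad X_e=JK+\sqrt{2JK}Z_5.$$
The six variables $Z,Z_1,\dots,Z_5$ are independent. Call a step *regular* if all six are at most $\log K$ in absolute value. By Stirling's formula, on this set their joint density is the standard normal density times $\exp(O(K^{-1/2}\log^3K))$.

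For a regular step from $\mathcal T_2$, (2) gives
$$\frac ru=1+\sqrt{\frac2K}Z_3+O\Big(\frac{\log^2K}K\Big),\qquad1-q=\frac{u_\dagger}K\big(1+O(K^{-3/10})\big),$$
$$\mu'-\mu=-p(\mu-y)-(1-q)t+\sqrt\nu Z_2+\sqrt{1-q}\,Z.$$
It also gives $\tau'/(JK)=1+O(K^{-1/2}\log K)$, so the constraint on $\tau$ is preserved. Consequently
$$\mathbf v'-\mathbf v=\mathbf m+\mathbf e+O(K^{-1/4}),\qquad\mathbf m=(h,-\sqrt2h),\qquad\mathbf e=\frac{(Z_3-Z_4,\ Z_2+Z)}{\sqrt2}.\tag{23}$$
Note that $|\mathbf m|^2/2=\gamma$.

Consider a block of $l=\lceil K^{0.38}\rceil$ steps from a point of $\mathcal T_1$ with coordinates $\mathbf v_0$. Put $\mathbf d=-\mathbf m-\mathbf v_0/l$. Let $E_*$ be the event that all $l$ steps are regular and that
$$\max_{k\le l}\Big|\sum_{i\le k}(\mathbf e_i-\mathbf d)\Big|\le N/2.$$
Since $lK^{-1/4}=o(N)$, induction with (23) shows that on $E_*$ the chain stays in $\mathcal T_2$ and ends in $\mathcal T_1$.

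Take the six variables to be standard normal, and shift each $\mathbf e_i$ by $\mathbf d$. Under the shifted law, $E_*$ has probability $1-o(1)$, by Kolmogorov's inequality and $l=o(N^2)$. Undoing the shift and the normal approximation gives
$${\rm Prob}(E_*)\ge\tfrac12\exp\Big(-\frac{l|\mathbf d|^2}2-\frac{|\mathbf d|N}2-ClK^{-1/2}\log^3K\Big)=e^{-(1+o(1))\gamma l}.$$
Here we used $\gamma\ge cK^{-1/3}$, which implies $N=o(l\sqrt\gamma)$ and $\gamma l\to\infty$. Repeating the block, we get for $z\in\mathcal T_1$
$$P^{n-1}(z,\mathcal T_2)\ge\exp\big(-(1+o(1))\gamma(n+l)\big).\tag{24}$$

It remains to close the path. Fix $z,z'\in\mathcal T_2$, and generate $(r,s,t)$ from $z$. With probability $1-o(1)$,
$$\frac{r+2b_1/K}{u'}=1+O(K^{-3/10}),\qquad\frac s{\tau'}=1+O(K^{-2/5}),\qquad\frac{|\mu'-qt|}{\sqrt{1-q}}=O(N),$$
where $q=K/(K+u')$. By Stirling's formula and $J\le C\sqrt K$, the product of the three conditional densities at $z'$ is then at least
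$$K^{-C}\exp(-CK^{2/5}-CJK^{1/5})\ge\exp(-CK^{7/10}).$$
Thus $\psi\ge\exp(-CK^{7/10})$ on $\mathcal T_2\times\mathcal T_2$. Combining this with (24) and integrating over $\mathcal T_1$ proves the lemma. ∎

## APPENDIX

**Fredholm determinants.** We recall the classical facts used in Lemma 3; see [4, 17].

Let $h$ be a measurable kernel on $G\times G$ with $|h(z,z')|\le b(z')$, where $\int_Gb=H<\infty$. Relative to the finite measure $b(z')\,dz'$, this is a bounded kernel. Define
$$\det(I-xh)=\sum_{j\ge0}\frac{(-x)^j}{j!}\int_{G^j}\det[h(z_i,z_l)]_{i,l\le j}\,dz_1\cdots dz_j.$$
This is an entire function of $x$. It vanishes exactly when $\phi=xh\phi$ has a nonzero bounded solution. With ${\rm tr}\,h^j=\int_Gh^j(z,z)\,dz$, we have
$$\det(I-xh)=\exp\Big(-\sum_{j\ge1}x^j\,{\rm tr}\,h^j/j\Big)$$
inside the disc of convergence of the series.

Hadamard's inequality, the bound $j^j\le e^jj!$ and Cauchy–Schwarz give, for $H\ge1$,
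$$|\det(I-h)|\le\sum_{j\ge0}\frac{j^{j/2}H^j}{j!}\le\sqrt2\,e^{eH^2}\le e^{4H^2}.$$
The same majorant shows that the determinant is analytic in any parameter on which $h$ depends analytically, provided that $b$ is unchanged.

Finally, we use the following form of Carathéodory's inequality [14]. If $f(\zeta)=\sum_{n\ge1}c_n\zeta^n$ is analytic in $|\zeta|<a$ and ${\rm Re}\,f\le M$ there, then $|c_n|\le2Ma^{-n}$. It follows by taking Fourier coefficients, on circles, of the nonnegative function $M-{\rm Re}\,f$, whose mean is $M$.
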